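# The optimal rank of matrix algebra preconditioners for symbols with branch points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of a preconditioner $P$ for a Toeplitz matrix $T_n(f)$ is measured by the least rank of $R$ in a splitting $T_n(f)=P+R+E$ with $\|E\|\le\varepsilon$. For symbols with logarithmic singularities and $\varphi$-circulant $P$, Tudisco, Di Fiore and Tyrtyshnikov obtained rank $O(L(L+\log n))$ in the Chebyshev norm, where $L=\log(1/\varepsilon)$. We determine the least possible rank, with its leading constant, as $\varepsilon\to0$ and $n/L\to\infty$ at any relative speed. The result holds in both the Chebyshev and the spectral norm, for a class of symbols which contains theirs and the piecewise analytic ones. It covers every $\varphi$-circulant algebra with $|\varphi|=1$ and, for even symbols, the trigonometric and Hartley-type algebras. In the Chebyshev norm the rank is $O(L^2)$ independently of $n$. Sampling the symbol gives a preconditioner which is optimal to leading order.

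## 1 Introduction

This work concerns the *optimal rank* of a Toeplitz matrix $T_n(f)$ with respect to a matrix algebra $\mathscr A$. This is the least rank of $R$ such that $T_n(f)=P+R+E$ with $P\in\mathscr A$ and $\|E\|\le\varepsilon$. The notion comes from [OT]. For symbols with logarithmic singularities, the bound

$$\operatorname{rank}R\le L(a+bL+c\log n)+d,\qquad L=\log(1/\varepsilon),\tag{1}$$

was proved in the Chebyshev norm for circulants in [ZOT], and for $\varphi$-circulants in [TDT, Theorem 5.8].

We replace (1) by an asymptotic equality. Our symbols have finitely many singular terms, and the Fourier coefficients of the $h$-th term decay like $k^{-\alpha_h}$, with $\alpha_h\ge1$ (Definition 3.2). Theorem 5.4 shows that, as $\varepsilon\to0$ and $n/L\to\infty$, the optimal rank is

$$\frac{1+o(1)}{\pi^2}\sum_h\int_0^{\log(n/L)}(L-\beta_hs)_+\,ds .$$

Here $\beta_h=\alpha_h$ in the Chebyshev norm and $\beta_h=\alpha_h-1$ in the spectral norm. The formula holds for $\varphi$-circulants with $|\varphi|=1$ and, when $f$ is even, for the other algebras considered in [TDT]. The lower bound allows every $P\in\mathscr A$ and every $R$. The upper bound is achieved by one explicit $P$, which depends neither on $\varepsilon$ nor on the norm.

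### 1.1 Notations

The unit circle is $\mathbb T$. A function $g$ on $\mathbb T$ has Fourier coefficients $\hat g(k)$ and Toeplitz matrix $T_n(g)=(\hat g(i-j))_{i,j=1}^n$. It is *even* if $g(z)=g(1/z)$. We treat two norms together, using an index $\theta\in\{0,1\}$:

$$\|A\|_{(0)}=\|A\|_C=\max_{ij}|a_{ij}|,\qquad \|A\|_{(1)}=\|A\|_2 .$$

Neither norm increases on passing to a submatrix or multiplying columns by scalars of modulus at most one. By Hilbert's inequality,

$$|a_{ij}|\le (i+j)^{-\theta}\ \text{ for all } i,j\ge1\quad\Longrightarrow\quad\|A\|_{(\theta)}\le\pi .\tag{2}$$

Throughout, $L=\log(1/\varepsilon)$ and $N=\max\{0,\log(n/L)\}$. The positive constants $c,C$, and those implied by $O$, depend only on the symbol $f$. We always take $\varepsilon\le\varepsilon_0(f)$, so $L$ is large. We write $A\equiv B$ if $A-B=R+E$ with $\operatorname{rank}R=O(L)$ and $\|E\|_2=O(\varepsilon)$.

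## 2 Matrix algebras and boundary conditions

It is convenient to describe each algebra by a rule which extends a vector $x\in\mathbb C^n$ to a bounded sequence $(x_j)_{j\in\mathbb Z}$, as is done for cosine transforms in [S]. To each algebra we also attach a matrix $P_n(g)$ whose eigenvalues are samples of $g$. Preconditioners of this kind are classical; see for instance [PS].

### 2.1 $\varphi$-circulant algebras

For $|\varphi|=1$ the rule is $x_{j+n}=\varphi x_j$. The algebra is generated by the unitary matrix $\Pi_\varphi$ with $(\Pi_\varphi x)_i=x_{i+1}$. We put $P_n(g)=g(\Pi_\varphi^*)$.

### 2.2 Trigonometric algebras

These sixteen algebras are generated by the tridiagonal matrices $X_\mu$ of [TDT, §2.2]. We have $(X_\mu x)_i=x_{i-1}+x_{i+1}$, where $x$ is extended by two reflections,

$$x_{-j}=\pm x_{\ell+j},\qquad x_{n+1+j}=\pm x_{n+1-\ell'-j}\qquad(j\in\mathbb Z).$$

At each end, the offset and the sign form one of the pairs $(0,-),(1,+),(1,-),(2,+)$. For even $g$ we write $g(z)=\tilde g(z+1/z)$ and put $P_n(g)=\tilde g(X_\mu)$.

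### 2.3 Hartley-type algebras

Each of these eight algebras is commutative and contains the symmetric $\varphi$-circulants, for $\varphi=1$ or for $\varphi=-1$ [TDT, §2.3]. We use the rule and the matrix $P_n(g)$ of §2.1 for that $\varphi$. When $g$ is even, $P_n(g)$ is symmetric and so belongs to the algebra.

From now on $\mathscr A$ is an algebra from one of these three families. In the last two families all symbols are assumed even.

**Lemma 2.1.** The map $g\mapsto P_n(g)\in\mathscr A$ is linear and has the following properties.

1. If $g$ is the sum of an absolutely convergent Fourier series, then $(P_n(g)x)_i=\sum_{j\in\mathbb Z}\hat g(i-j)x_j$.
2. $\|P_n(g)\|_2\le\sqrt2\sup|g|$.
3. If $g$ vanishes outside $k$ arcs of length $\delta$, then $\operatorname{rank}P_n(g)=O(k(1+n\delta))$.

*Proof.* The matrix $\Pi_\varphi^*$ is a unitary shift whose eigenvalues are the $n$ roots of $z^n=\bar\varphi$. This settles §2.1 and §2.3.

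In the trigonometric case, the sequence $(x_{i-k}+x_{i+k})_i$ has the same symmetries as $x$. By the Chebyshev recurrence it is the extension of $P_n(z^k+z^{-k})x$, which gives (1). A diagonal similarity of condition number at most $\sqrt2$ makes $X_\mu$ real symmetric, which gives (2). The eigenvalues of $X_\mu$ are simple and have the form $z+1/z$ with $z\in\mathbb T$. Composing the two reflections gives $x_{j+\nu}=\pm x_j$ with $\nu=2n+2-\ell-\ell'$. Hence $z^\nu=\pm1$, and (3) follows. ∎

## 3 Optimal rank and symbols with branch points

**Definition 3.1.** The *optimal rank* of $A$ with respect to $\mathscr A$ is

$$r_\theta(A,\mathscr A,\varepsilon)=\min\{\operatorname{rank}R\mid \|A-P-R\|_{(\theta)}\le\varepsilon,\ P\in\mathscr A\}.$$

**Definition 3.2.** The class $\mathcal B$ consists of the functions

$$f(z)=f_0(z)+\sum_{h\in I_+}u_h(z)+\sum_{h\in I_-}u_h(1/z),\qquad u_h(z)=\int_0^\tau\frac{\zeta_hz}{e^t-\zeta_hz}\,w_h(t)\,dt ,$$

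where $\tau>0$ and:

- $f_0$ is holomorphic near $\mathbb T$;
- $I_+$ and $I_-$ are disjoint finite lists, not both empty, and the points $\zeta_h\in\mathbb T$ are distinct within each list;
- $w_h(t)=t^{\alpha_h-1}\omega_h(t)$, with $\alpha_h\ge1$ real, $\omega_h$ holomorphic near $[0,\tau]$, and $\omega_h(0)\ne0$.

We call $\alpha_h$ the *order* of the term $u_h$.

In terms of coefficients, the definition says that up to exponentially small errors $\hat f(\pm k)$ is the sum over $I_\pm$ of

$$\hat u_h(k)=\zeta_h^k\int_0^\tau e^{-kt}w_h(t)\,dt\sim\Gamma(\alpha_h)\,\omega_h(0)\,\zeta_h^k\,k^{-\alpha_h},\qquad k\to+\infty .$$

The *singular points* of $f$ are $\bar\zeta_h$ for $h\in I_+$ and $\zeta_h$ for $h\in I_-$. We give $f$ arbitrary finite values there. For even $f$ we choose these values evenly and use the same data in both lists.

Three kinds of symbols belong to $\mathcal B$.

* **The class $\mathcal L(\mathbb T)$ of [TDT].** Let $f=g+\sum_hq_h(z)\log(z-z_h)$, with $g$ holomorphic near $\mathbb T$, distinct $z_h\in\mathbb T$, nonzero polynomials $q_h$, and logarithms holomorphic in the disc. For large $k$, the $k$-th coefficient of the $h$-th term is $-z_h^{-k}\int_0^\infty e^{-kt}q_h(z_he^t)\,dt$. So $I_-$ is empty and $\alpha_h=1+m_h$, where $m_h\ge0$ is the order of vanishing of $q_h$ at $z_h$. For $\operatorname{Re}f$, each order occurs once in each list.
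* **Piecewise analytic symbols.** Suppose each piece continues holomorphically past its endpoints. Move the contour for $\hat f(\pm k)$ radially off $\mathbb T$. A point at which the $m$-th derivative is the first to jump then contributes one term of order $m+1$ to each list.
* **Fractional powers.** For $a>0$ not an even integer, and $k>a/2$, the coefficients of $|1-z|^a$ at $\pm k$ equal $-\pi^{-1}\sin(\pi a/2)\int_0^\infty e^{-kt}(2\sinh\frac t2)^a\,dt$. There are two terms of order $a+1$.

Decreasing $\tau$ changes only $f_0$. We therefore fix $0<\gamma\le\tau\le1$ so that each $\omega_h$ is holomorphic near the disc $|t|\le\tau$ and

$$|\hat f_0(k)|\le Ce^{-\gamma|k|},\qquad \operatorname{Re}\frac{\omega_h(t)}{\omega_h(0)}\ge\frac12,\qquad \frac{\cosh\tau+\operatorname{Re}(\bar\zeta_h\zeta_{h'})}2\le e^{-\gamma}.\tag{3}$$

The second condition is for $0\le t\le\tau$, and the third is for $h\ne h'$ in the same list.

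With $\beta_h=\alpha_h-\theta\ge0$, define

$$\Phi_h=\frac1{\pi^2}\int_0^N(L-\beta_hs)_+\,ds,\qquad\Phi=\sum_{h\in I_+\cup I_-}\Phi_h,\qquad\Delta=L+\frac{\log L}{L}\,\Phi .$$

Put $S_h=\min\{N,L/\beta_h\}$, with $L/0=\infty$. Then $LS_h/2\le\pi^2\Phi_h\le LS_h$. This has three consequences:

- $S_h\log L=O(\Delta)$;
- $\Delta=o(\Phi)$ as $\varepsilon\to0$ and $n/L\to\infty$;
- multiplying $\varepsilon$ by a constant changes $\Phi$ by $O(\Delta)$.

## 4 The structure of $T_n(f)-P_n(f)$

We first show that the sampled symbol reproduces $T_n(f)$ except for two Hankel corners. We then show that no other element of $\mathscr A$ can cancel those corners.

Until Theorem 5.4 we assume $L\le c_0n$, where $c_0=c_0(f)<1$ is small. In particular $n$ is large. Put $p=\lfloor n/10\rfloor$. For a symbol $g$, define the $n\times n$ matrix $K(g)$ by

$$(K(g)x)_i=\sum_{j=1}^p\hat g(i+j)\,x_{-j},\qquad (K(g)x)_{n+1-i}=\sum_{j=1}^p\hat g(-i-j)\,x_{n+1+j}\qquad(1\le i\le p),$$

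all other rows being zero. The $2p$ values $x_{-j},x_{n+1+j}$ are unimodular multiples of $2p$ distinct coordinates of $x$. Thus, up to permutations and unimodular column scalings,

$$K(f)=H_+\oplus H_-\oplus0,\qquad H_\pm=\bigl(\hat f(\pm(i+j))\bigr)_{i,j=1}^p .\tag{4}$$

**Proposition 4.1.** $T_n(f)-P_n(f)\equiv-K(f)$.

*Proof.* Put $\delta=L/p$. We choose $c_0$ so that $\delta\le\tau/5$ and $e^{-\gamma p}=O(\varepsilon/n)$. Split $u_h=u_h^\flat+u_h^\sharp$, where the two parts are the integrals over $[0,\delta]$ and $[\delta,\tau]$. Since $|\hat u_h^\sharp(k)|\le Ce^{-k\delta}/k$,

$$\max_{k>p}|\hat u_h^\sharp(k)|=O(\varepsilon/n),\qquad\sum_{k>p}|\hat u_h^\sharp(k)|=O(\varepsilon).\tag{5}$$

The coefficients of $f_0$ with $|k|>p$ satisfy the same bounds.

Take $M=\lceil20e^2L\rceil$ distinct points $t_j\in(0,\delta]$, with Lagrange polynomials $l_j$, and set

$$v_h(z)=\sum_{j=1}^M\frac{\zeta_hz}{e^{t_j}-\zeta_hz}\int_0^\delta l_j(t)w_h(t)\,dt .$$

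Interpolating a function $F$ at these points gives an error of at most $\delta^M\max|F^{(M)}|/M!$ on $[0,\delta]$. For $F=e^{-kt}$ with $1\le k\le n$, this is at most $(20eL/M)^M\le e^{-M}$. Hence

$$|\hat u_h^\flat(k)-\hat v_h(k)|\le C\delta e^{-M}=O(\varepsilon/n)\qquad(1\le k\le n).\tag{6}$$

Now let $z\in\mathbb T$ with $|1-\zeta_hz|\ge11\delta$. The function $F(t)=\zeta_hz/(e^t-\zeta_hz)$ is bounded by $1/\delta$ on $|t|\le5\delta$. By Cauchy's estimate its interpolation error is at most $4^{-M}/\delta$. For such $z$, therefore,

$$|u_h^\flat(z)-v_h(z)|=O(\varepsilon).\tag{7}$$

Put

$$v(z)=\sum_{I_+}v_h(z)+\sum_{I_-}v_h(1/z),\qquad b(z)=\sum_{|k|\le p}\widehat{(f-v)}(k)z^k,\qquad f_1=f-v-b .$$

These functions are even if $f$ is. By (5) and (6), $\hat f_1(k)=O(\varepsilon/n)$ for $|k|<n$. Hence $T_n(f_1)\equiv K(f_1)\equiv0$.

By (5)–(7), $|f_1|=O(\varepsilon)$ at distance at least $11\delta$ from the singular points. Here (6) bounds the degree-$p$ truncation of $u_h^\flat-v_h$. Parts 2 and 3 of Lemma 2.1 now give $P_n(f_1)\equiv0$.

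For $g=v$ or $g=b$, part 1 of Lemma 2.1 gives

$$\bigl((P_n(g)-T_n(g))x\bigr)_i=\sum_{j\ge0}\hat g(i+j)\,x_{-j}+\sum_{j\ge0}\hat g(i-n-1-j)\,x_{n+1+j}.$$

On each half-line, $\hat v$ is a sum of $O(L)$ geometric sequences. So $P_n(v)-T_n(v)$ and $K(v)$ have rank $O(L)$. For $g=b$, the terms with $j\ge1$ form $K(b)$, and those with $j=0$ form a matrix of rank at most two. Altogether,

$$T_n(f)-P_n(f)\equiv T_n(b)-P_n(b)\equiv-K(b)\equiv-K(f).\qquad∎$$

To eliminate an unknown $P\in\mathscr A$ we take a commutator with a long shift. This may double the rank of $R$. It also produces two separate copies of the corners, so no factor is lost.

**Proposition 4.2.** Let $r=r_\theta(T_n(f),\mathscr A,\varepsilon)$. Then

$$H_+\oplus H_+\oplus H_-\oplus H_-=R_1+E_1,\qquad\operatorname{rank}R_1\le2r+O(L),\quad\|E_1\|_{(\theta)}=O(\varepsilon).$$

*Proof.* Write $K=K(f)$. By Proposition 4.1, $K=Q+R+E$ with $Q\in\mathscr A$, $\operatorname{rank}R\le r+O(L)$ and $\|E\|_{(\theta)}=O(\varepsilon)$.

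Let $m=\lfloor n/3\rfloor$ and $Z=P_n(z^m+z^{-m})$, so that $(Zx)_i=x_{i-m}+x_{i+m}$. The absolute row and column sums of $Z$ are at most $6$, and $Z$ commutes with $Q$. Hence $ZK-KZ$ is within $O(\varepsilon)$, in $\|\cdot\|_{(\theta)}$, of a matrix of rank at most $2r+O(L)$.

Let $\Omega$ consist of the first $p+2$ and the last $p+2$ indices. Then $K$ is supported on $\Omega\times\Omega$. Move the first group by $+m$ and the second by $-m$, and call the resulting set $\Omega'$. It is disjoint from $\Omega$. We claim that

$$Z[\Omega,\Omega]=0,\qquad Z[\Omega',\Omega]=I,\qquad Z[\Omega,\Omega']=D_0,$$

where $D_0$ is diagonal with entries $1$ or $2$.

It suffices to check $1\le i\le p+2$, since the other end is symmetric. Row $i+m$ of $Z$ gives $x_i+x_{i+2m}$, and $i+2m\notin\Omega$. Row $i$ gives $x_{i+m}+x_{i-m}$. The value $x_{i-m}$ is a unimodular multiple of the coordinate $n-m+i$ in the periodic case, and of the coordinate $\ell+m-i$ in the reflecting case. This coordinate is never in $\Omega$. It is in $\Omega'$ only when $\ell=2$ and $i=1$, and then $x_{1-m}=x_{1+m}$. This proves the claim.

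With $K_0=K[\Omega,\Omega]$, the submatrix of $ZK-KZ$ on $\Omega\cup\Omega'$ is therefore

$$\begin{pmatrix}0&-K_0D_0\\K_0&0\end{pmatrix}.$$

Rescale the columns and use (4). ∎

## 5 Algebra-plus-low-rank approximation of optimal rank

It remains to measure the corners, uniformly in $n$ and $\varepsilon$. Several special cases are known.

For positive power-law Hankel matrices, Widom [W] obtained eigenvalue asymptotics in the two limiting regimes $n=\infty$ and $\varepsilon$ fixed. Beckermann and Townsend [BT] gave explicit upper bounds for the numerical rank of Cauchy and positive definite Hankel matrices. The sharp number of exponentials needed to approximate $t^{-\beta}$ uniformly on $[1,\infty)$ was found in [G], whose upper bound uses a contour quadrature of the same kind as Lemma 5.1. Node densities that decrease linearly on a logarithmic scale are the "tapered" clustering of [TNW].

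In the lower bound, the Blaschke product estimate follows Newman's method [N]. The independence of distinct singular points is a quantitative form of the localization principle of [PY].

### 5.1 The upper bound

**Lemma 5.1.** The matrix $(\hat u_h(i+j))_{i,j=1}^p$ is within $O(\varepsilon)$, in $\|\cdot\|_{(\theta)}$, of a matrix of rank at most $\Phi_h+O(\Delta)$.

*Proof.* We drop the index $h$ from $\alpha,\beta,\omega,\zeta$. Substituting $t=\tau e^{-s}$ gives

$$\zeta^{-k}\hat u_h(k)=\int_0^\infty F_k(s)\,ds,\qquad F_k(s)=e^{-kt}t^\alpha\omega(t).$$

Put $\Lambda=L+\log L$ and $\rho(s)=(\Lambda s-\beta s^2/2)/\pi^2$. On $[0,S_h+1]$ we have $\rho'\ge(\log L-\beta)/\pi^2$, which is large. Let $S\in[S_h,S_h+1]$ be the first point at which $\rho$ is an integer. Let $s_j$ be the points of $(0,S)$ at which $\rho\in\mathbb Z+\frac12$. Their number is

$$\rho(S)\le\rho(S_h)+1=\Phi_h+O(\Delta).$$

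Consider the rectangle $s=x+iy$ with $0\le x\le S$ and $|y|\le\frac\pi2(1-1/\Lambda)$. Let $\Gamma_\pm$ be the upper and lower halves of its boundary, both oriented from $0$ to $S$. Put $q_\pm=e^{\pm2\pi i\rho}$. Since

$$\rho(x+iy)=\rho(x)+\frac{\beta y^2}{2\pi^2}+i\rho'(x)y,$$

the only zeros of $1+q_+$ in the rectangle are the $s_j$. Also $|q_\pm|=e^{-2\pi\rho'(x)|y|}$ on $\Gamma_\pm$.

We have $|1+q_\pm|\ge\frac12$ on $\Gamma_\pm$. Indeed, on the vertical sides $\operatorname{Re}q_\pm\ge0$ as long as $\beta y^2\le1$, and on the rest of the contour $|q_\pm|\le\frac12$. The residue theorem for $F_k/(1+q_+)$ gives

$$\int_0^SF_k\,ds-\sum_j\frac{F_k(s_j)}{\rho'(s_j)}=\sum_\pm\int_{\Gamma_\pm}F_k\,\frac{q_\pm}{1+q_\pm}\,ds .\tag{8}$$

As a function of $k$, the sum on the left consists of $\rho(S)$ geometric sequences.

Let $2\Lambda/\tau\le k\le n$, and put $v=1-2|y|/\pi$. Since $\cos y\ge v$, we have $|F_k|\le C|t|^\alpha e^{-k|t|v}$. We estimate the contour piece by piece.

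*Horizontal sides.* Here $|q_\pm|\le e^{1-\Lambda+\beta x}$, so the contribution is at most

$$Ce^{-\Lambda}\int_0^S|t|^\theta e^{-k|t|/\Lambda}\,dx\le Ce^{-\Lambda}Lk^{-\theta}=C\varepsilon k^{-\theta}.$$

For $\theta=0$ we used $S\le L+1$, which holds because $\beta\ge1$.

*The side $x=0$.* Here $|F_kq_\pm|\le Ce^{-k\tau v-\Lambda(1-v)}\le Ce^{-\Lambda}e^{-k\tau v/2}$. The contribution is $O(\varepsilon/k)$.

*The side $x=S$, together with $\int_S^\infty F_k\,ds$.* Their sum has the form $b_k=\int e^{-kt}\,d\nu(t)$. The measure $\nu$ does not depend on $k$. It is supported in $\{|t|\le t_*,\ \operatorname{Re}t\ge0\}$, where $t_*=\tau e^{-S}$, and its total variation is $O(t_*^\alpha)$. There are two cases.

If $S_h=L/\beta$, then $t_*^\beta\le\varepsilon$ and

$$|b_k|\le C\int_0^{t_*}t^{\alpha-1}e^{-kt}\,dt+Ct_*^\alpha\int_0^1e^{-kt_*v}\,dv\le Ct_*^\beta k^{-\theta}\le C\varepsilon k^{-\theta}.$$

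If $S_h=N$, then $t_*\le L/n$. Replace $e^{-kt}$ by its Taylor polynomial of degree less than $M=\lceil e^2L\rceil$. The error is at most $L^M/M!\le e^{-M}$. Thus $b_k$ is within $O(\varepsilon/n)$ of a polynomial in $k$ of degree less than $M$.

So, for $2\Lambda/\tau\le k\le n$, the sequence $\hat u_h(k)$ is within $O(\varepsilon k^{-\theta})$ of a sequence whose Hankel matrix has rank at most $\rho(S)+M$. The entries with $i+j<2\Lambda/\tau$ occupy $O(L)$ rows. Now apply (2). ∎

### 5.2 The lower bound

We identify a vector $\xi$ with the polynomial $\xi(z)=\sum_{k\ge1}\xi_kz^k$. Put $D=\lceil L/\gamma\rceil$, so that $D\ge L$.

**Lemma 5.2.** For each $h$ there are $d\ge\Phi_h-O(\Delta)$ nonnegative vectors $\xi^1,\dots,\xi^d$, with disjoint supports in $[2D,p-D]$ and $\|\xi^j\|_{1+\theta}=1$, such that every combination $\xi=\sum_ja_j\xi^j$ satisfies

$$\int_0^\infty|\xi(e^{-t})|^2t^{\alpha_h-1}\,dt\ge\varepsilon L^3\|a\|_2^2 .\tag{9}$$

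If $\theta=0$, then also $d\le L^2$.

*Proof.* We again drop the index $h$ from $\alpha$ and $\beta$. This time put

$$\Lambda=L-(\beta+8)\log L,\qquad\rho(s)=(\Lambda s-\beta s^2/2)/\pi^2 .$$

Let $k_1=2D$, $s(k)=\log(k/k_1)$ and $N'=\log(p/(4k_1))=N-O(1)$. If $N'<0$, then $\Phi_h=O(L)$ and we take $d=0$. Otherwise put $S=\min\{N',\Lambda/\beta\}$. On $[0,S]$ we have $0\le\rho'\le L/\pi^2$.

*The nodes.* Write $s_j=s(k_j)$. Let $k_{j+1}$ be the least integer $k>k_j$ with $s(k)\le S$ and $\rho(s(k))\ge\rho(s_j)+1$. Stop at $k_d$, when no such integer exists. Then

$$|s_i-s_j|\ge\pi^2|i-j|/L .\tag{10}$$

By minimality, $\rho(s_{j+1})\le\rho(s_j)+1+L/k_j$. Likewise $\rho(S)\le\rho(s_d)+1+L/k_d$. By (10) and $k_1\ge L$, we have $\sum_jL/k_j=O(L)$. Hence

$$\rho(S)+1\ge d\ge\rho(S)-O(L)\ge\Phi_h-O(\Delta).$$

The first inequality gives $d\le L^2$ when $\theta=0$.

Put $\eta=L^{-3}$ and $J_j=\mathbb Z\cap[k_j,(1+\eta)k_j]$. These sets are disjoint, lie in $[2D,p-D]$, and satisfy $|J_j|\ge\eta k_j$. Let $\xi^j$ be the indicator vector of $J_j$, normalized in $\ell^{1+\theta}$.

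*The Blaschke products.* Define

$$B(z)=\prod_{i=1}^d\frac{z-k_i}{z+k_i},\qquad B_j(z)=\prod_{i\ne j}\frac{z-k_i}{z+k_i}.$$

The function $G(u)=\log\coth(|u|/2)$ decreases in $|u|$ and has integral $\pi^2/2$ over $\mathbb R$. Each gap between consecutive nodes has measure at least one for $\rho'(s)\,ds$. Compare $G(s_i-s_j)$ with its integral over the gap that adjoins $s_i$ on the side of $s_j$. This gives

$$-\log|B_j(k_j)|=\sum_{i\ne j}G(s_i-s_j)\le\int_0^SG(s-s_j)\rho'(s)\,ds\le\frac{\Lambda-\beta s_j}2+O(1).$$

For $s_j\le s\le s_j+\eta$, inequality (10) gives $|s-s_i|\ge|i-j|/L$. In this range, the derivative of $\log|B_j(k_1e^s)|$ with respect to $s$ is bounded by $\sum_{i\ne j}1/\sinh(|i-j|/L)=O(L^2)$. Consequently $B_j$ has constant sign on $J_j$, and

$$B_j(k)^2\ge c\,e^{-\Lambda}(k_j/k_1)^\beta\qquad(k\in J_j).\tag{11}$$

*A kernel inequality.* Work in the Hardy space of the right half-plane, normalized so that its reproducing kernel at $k>0$ is $1/(z+k)$. Consider the functions $\psi_j(z)=\sqrt{2k_j}\,B(z)/(z-k_j)$. Since $|B|=1$ on the imaginary axis, their Gram matrix has entries

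$$\frac{2\sqrt{k_ik_j}}{k_i+k_j}=\operatorname{sech}\frac{s_i-s_j}2 .$$

By (10), this matrix has norm $O(L)$. Bessel's inequality, applied to combinations of reproducing kernels, therefore gives

$$\frac1{k+l}\succeq\frac cL\sum_j\psi_j(k)\psi_j(l),$$

where $\succeq$ is the order of positive semidefinite kernels in $k,l>0$.

The kernel $(k+l)^{1-\alpha}$ is positive semidefinite because $\alpha\ge1$. Taking its Schur complement at $k_j$ gives

$$(k+l)^{1-\alpha}\succeq(2k_j)^{\alpha-1}(k+k_j)^{1-\alpha}(l+k_j)^{1-\alpha}.$$

By the Schur product theorem,

$$(k+l)^{-\alpha}\succeq\frac cL\sum_j\Psi_j(k)\Psi_j(l),\qquad\Psi_j(k)=B_j(k)\frac{(2k_j)^{\alpha/2}}{(k+k_j)^\alpha}.$$

The integral in (9) equals $\Gamma(\alpha)\sum_{k,l}\xi_k\bar\xi_l(k+l)^{-\alpha}$. It is thus at least $cL^{-1}\|W^{\mathsf T}a\|_2^2$, where $W_{ij}=\sum_k\xi^i_k\Psi_j(k)$.

*Diagonal dominance.* For $k\in J_i$ and $j\ne i$ we have $|k-k_i|\le\eta k_i$ and $|k-k_j|\ge c(k+k_j)/L$. Hence

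$$\left|\frac{\Psi_j(k)}{\Psi_i(k)}\right|=\left|\frac{k-k_i}{k-k_j}\right|\Bigl(\frac{k_j}{k_i}\Bigr)^{\alpha/2}\Bigl(\frac{k+k_i}{k+k_j}\Bigr)^{\alpha-1}\le C\eta L\Bigl(\frac{\sqrt{k_ik_j}}{k_i+k_j}\Bigr)^\alpha\le CL^{-2}e^{-|i-j|/L}.$$

Since $\Psi_i$ has constant sign on $J_i$, the same bound holds for $|W_{ij}/W_{ii}|$. So $W=\operatorname{diag}(W_{ii})(I+W')$ with $\|W'\|_2=O(1/L)$.

Finally, $\|\xi^i\|_1^2=|J_i|^\theta\ge\eta k_i^\theta$. Together with (11) and $k_1=O(L)$, this gives

$$W_{ii}^2\ge c\,\eta\,e^{-\Lambda}k_1^{-\beta}\ge c\,\varepsilon L^5 .$$

The integral in (9) is therefore at least $c\varepsilon L^4\|a\|_2^2$, and (9) follows for large $L$. ∎

The next lemma combines the singular terms of one list and allows for their complex amplitudes.

**Lemma 5.3.** For each sign with $I_\pm$ nonempty, there are $p\times d_\pm$ matrices $U_\pm,V_\pm$ such that

$$d_\pm\ge\sum_{h\in I_\pm}\Phi_h-O(\Delta),\qquad\sigma_{\min}(V_\pm^{\mathsf T}H_\pm U_\pm)\ge c\,\varepsilon L^3 .$$

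Their spectral norms are $O(1)$. If $\theta=0$, their columns have $\ell^1$ norm at most one and $d_\pm=O(L^2)$.

*Proof.* Fix the sign and omit it. Let $H_0$ be the part of $H$ that comes from $f_0$. For $x,y\in\mathbb C^p$,

$$y^{\mathsf T}Hx=y^{\mathsf T}H_0x+\sum_h\int_0^\tau x(\zeta_he^{-t})\,y(\zeta_he^{-t})\,w_h(t)\,dt .\tag{12}$$

We use the filter $\chi(z)=((2+z+z^{-1})/4)^D$. Its coefficients are nonnegative and sum to one, and

$$|\chi(e^{-t+i\vartheta})|=\Bigl(\frac{\cosh t+\cos\vartheta}2\Bigr)^D .$$

Thus $\chi(e^{-t})\ge1$. By (3), $|\chi(\bar\zeta_h\zeta_{h'}e^{-t})|\le\varepsilon$ for $h\ne h'$ and $0\le t\le\tau$.

Let $\xi^{h,j}$ be the vectors of Lemma 5.2. The columns of $U$ are the polynomials $(\chi\xi^{h,j})(\bar\zeta_hz)$, which are supported in $[D,p]$. The columns of $V$ are the same, multiplied by $\overline{\omega_h(0)}/|\omega_h(0)|$. For each $h$, the $\xi^{h,j}$ have disjoint supports and $\ell^2$ norms at most one. Convolution with $\chi$ is a contraction on $\ell^1$ and on $\ell^2$. This proves the norm assertions.

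Take a unit vector $a=(a_{h,j})$ and put $\xi^h=\sum_ja_{h,j}\xi^{h,j}$. Split $x=Ua$ and $y=V\bar a$ into the parts $x^h,y^h$ belonging to each $h$, and expand (12).

In the $h$-th integral, the term $x^hy^h$ has real part at least

$$\frac{|\omega_h(0)|}2\int_0^\tau|\xi^h(e^{-t})|^2t^{\alpha_h-1}\,dt ,$$

by (3) and $\chi(e^{-t})\ge1$. For $t\ge\tau$ we have $|\xi^h(e^{-t})|^2\le Ce^{-4Dt}$. Extending the integral to infinity therefore changes it by $O(\varepsilon)$. By (9), these terms together contribute at least $c\varepsilon L^3-O(\varepsilon)$.

Every other term of an integral contains a filter factor of modulus at most $\varepsilon$. By (2), any vector $v$ and any $\zeta\in\mathbb T$ satisfy $\int_0^\infty|v(\zeta e^{-t})|^2dt\le\pi\|v\|_2^2$. So the Cauchy–Schwarz inequality bounds each such term by $O(\varepsilon)$.

Lastly, $y^{\mathsf T}H_0x=O(\varepsilon)$, because $x$ and $y$ are supported in $[D,p]$. Hence $\operatorname{Re}(a^*V^{\mathsf T}HUa)\ge c\varepsilon L^3$ for every unit vector $a$. ∎

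### 5.3 The optimal rank

The two halves now fit together.

**Theorem 5.4.** For every $f\in\mathcal B$ there are $\varepsilon_0,C>0$, depending only on $f$, with the following property. Let $\mathscr A$ be a $\varphi$-circulant algebra with $|\varphi|=1$ or, if $f$ is even, a trigonometric or Hartley-type algebra. Then for $\theta\in\{0,1\}$, all $n$, and all $0<\varepsilon\le\varepsilon_0$,

$$\bigl|\,r_\theta(T_n(f),\mathscr A,\varepsilon)-\Phi\,\bigr|\le C\Bigl(L+\frac{\log L}L\,\Phi\Bigr),\qquad\Phi=\frac1{\pi^2}\sum_h\int_0^N\bigl(L-(\alpha_h-\theta)s\bigr)_+ds .$$

The upper bound is achieved with $P=P_n(f)$. In particular, the optimal rank is $(1+o(1))\Phi$ as $\varepsilon\to0$ and $n/L\to\infty$.

*Proof.* If $L>c_0n/2$, both $n$ and $\Phi$ are $O(L)$, and the statement is trivial. So assume $L\le c_0n/2$.

*Upper bound.* By (3), the part of $H_\pm$ that comes from $f_0$ is within $O(\varepsilon)$ of its first $D$ rows. Apply Lemma 5.1 to each singular term, and then use (4) and Proposition 4.1. We obtain

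$$T_n(f)-P_n(f)=R+E,\qquad\operatorname{rank}R\le\Phi+O(\Delta),\quad\|E\|_{(\theta)}\le C_1\varepsilon .$$

Replacing $\varepsilon$ by $\varepsilon/C_1$ changes the rank bound by $O(\Delta)$.

*Lower bound.* Let $r$ be the optimal rank, and take $R_1,E_1$ from Proposition 4.2. Put

$$U=U_+\oplus U_+\oplus U_-\oplus U_-,\qquad V=V_+\oplus V_+\oplus V_-\oplus V_- ,$$

where an empty list contributes no columns. By Lemma 5.3, $\sigma_{\min}(V^{\mathsf T}(R_1+E_1)U)\ge c\varepsilon L^3$.

If $\theta=1$, then $\|V^{\mathsf T}E_1U\|_2=O(\varepsilon)$. If $\theta=0$, the matrix $V^{\mathsf T}E_1U$ has order $O(L^2)$ and entries $O(\varepsilon)$, so its spectral norm is $O(\varepsilon L^2)$. In both cases $V^{\mathsf T}R_1U$ is invertible for large $L$. Therefore

$$2r+O(L)\ge\operatorname{rank}R_1\ge2(d_++d_-)\ge2\Phi-O(\Delta).\qquad∎$$

We now specialize to the setting of (1).

**Corollary 5.5.** Let $f\in\mathcal L(\mathbb T)$ have at least one singularity, let $m_h$ be as in Section 3, and let $\mathscr A$ be $\varphi$-circulant with $|\varphi|=1$. For $\varepsilon\le\varepsilon_0(f)$ and all $n$,

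$$r_0(T_n(f),\mathscr A,\varepsilon)\le\frac{L^2}{2\pi^2}\sum_h\frac1{1+m_h}+O(L\log L).$$

Equality holds, up to the $O$-term, whenever $n\ge\varepsilon^{-1/(1+\min m_h)}$. For $\operatorname{Re}f$ the same statements hold with the leading term doubled.

*Proof.* We have $\Phi_h\le L^2/(2\pi^2\alpha_h)$, so $\Delta=O(L\log L)$. Under the condition on $n$ we have $N\ge L/\alpha_h-\log L$ for every $h$. The difference between $\Phi_h$ and its upper bound is then $O(\log^2L)$. ∎

The tolerance in [TDT] is $\varepsilon\|T_n(f)\|_C$. Since $\|T_n(f)\|_C$ is constant for large $n$, this does not affect the corollary. Thus the $\log n$ in (1) can be removed, while the term of order $L^2$ cannot.

In the spectral norm, a term of order $\alpha_h>1$ contributes at most $L^2/(2\pi^2(\alpha_h-1))$ to $\Phi$. A term of order one contributes $\pi^{-2}LN$.

For example, the symbol of the prolate matrix is the indicator function of a fixed arc, which has four terms of order one. For this matrix and one particular circulant, [KZWRD, Theorem 1] gives the rank bound $(\frac4{\pi^2}\log(8n)+6)\log(15/\varepsilon)$. Theorem 5.4 shows that the optimum over all circulants is

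$$\Bigl(\frac4{\pi^2}+o(1)\Bigr)L\log\frac nL\qquad(\varepsilon\to0,\ n/L\to\infty).$$

We end with the spectrum of the preconditioned matrix. Yeung and Chan [YC] showed that a jump in the symbol produces on the order of $\log n$ outliers for T. Chan's circulant. The next statement applies to every positive definite preconditioner in the algebra.

**Corollary 5.6.** Let $f$ and $\mathscr A$ be as in Theorem 5.4, with $X_\mu$ symmetric in the trigonometric case. Suppose that $0<f_{\min}\le f\le f_{\max}<\infty$ on $\mathbb T$, and take $\theta=1$ and $\varepsilon$ sufficiently small.

For every positive definite $P\in\mathscr A$, at least $\Phi-O(\Delta)$ eigenvalues of $P^{-1}T_n(f)$ lie outside $[1-\varepsilon,1+\varepsilon]$. For $P=P_n(f)$, at most $\Phi+O(\Delta)$ do.

*Proof.* Put $T=T_n(f)$, and suppose there are $k$ outliers for $P$. Then all but $k$ eigenvalues of the Hermitian matrix $I-T^{-1/2}PT^{-1/2}$ have modulus at most $2\varepsilon$. Multiplying on both sides by $T^{1/2}$ gives $k\ge r_1(T,\mathscr A,2f_{\max}\varepsilon)=\Phi-O(\Delta)$.

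Conversely, $P=P_n(f)$ is Hermitian and $P\ge f_{\min}I$. Apply Theorem 5.4 with tolerance $f_{\min}\varepsilon$. It shows that $P^{-1/2}(T-P)P^{-1/2}$ has at most $\Phi+O(\Delta)$ singular values greater than $\varepsilon$. ∎

## 6 Conclusions

For symbols in $\mathcal B$, the optimal rank depends to leading order only on the orders of the singular terms. Among the algebras allowed in Theorem 5.4, the choice of algebra affects only the remainder. The same is true of any further optimization of $P$ beyond sampling the symbol.

The leading constant has been identified when $\varepsilon\to0$ and $n/L\to\infty$. For a fixed small $\varepsilon$ in the spectral norm, the theorem shows that the optimal rank is bounded if all orders exceed one, and that it has order $\log n$ otherwise. It does not give the exact coefficient of $\log n$ in that regime. Orders $\alpha_h<1$, and non-even symbols in trigonometric or Hartley-type algebras, are not covered.
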